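# Color-separating sets via the elder rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Immonen, Souza and Garg characterized the pairs of colored graphs that 0-dimensional persistent homology (PH) can tell apart: if two graphs have the same multiset of colors, some vertex-color filtration distinguishes them exactly when they admit a color-separating set. Their proof treats different kinds of persistence pairs separately and uses an induction on the number of colors. We prove the full theorem from the elder rule alone, with one paragraph for each direction. The proof gives an explicit distinguishing filtration made of three blocks of colors, and two blocks do not suffice in general. The same viewpoint handles edge-color filtrations and the RePHINE descriptor.

## 1 Introduction

Persistent homology [3] records how the components and cycles of a space appear and disappear as the space grows. In graph learning, the growth is often driven by an ordering of vertex or edge features, called colors. This raises two questions. When does some ordering distinguish two given graphs? And which ordering should one take?

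Immonen, Souza and Garg [6] answered the first question in terms of color-separating sets (for vertex colors) and color-disconnecting sets (for edge colors). Related work compares PH with the Weisfeiler–Leman hierarchy [1], characterizes the power of the Euler characteristic [8], and builds richer descriptors [4, 7]. These papers cite the characterization in [6], but we know of no proof of it other than the original.

Our proof compares the persistence pairs that are *alive at a given time*, regardless of when they die. By the elder rule, their birth times are the least filter values of the components present at that time. This gives one direction. For the other, we take a smallest color set on which the components of the two graphs disagree, and let its colors enter after the other retained colors.

| Result | Here | In [6] |
|---|---|---|
| **Vertex-color filtrations (main theorem)** | Theorem 1 | Theorem 1 |
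| Three filter values suffice, two do not | Proposition 1 | – |
| Edge-color filtrations | Theorem 2 | Theorem 2 |
| Invariance and power of RePHINE | Theorem 3 | Theorems 4 and 5 |

This note makes **two contributions**:

- **(Proof)** We give a short, self-contained proof of the characterization that uses no result of [6].
- **(Construction)** We turn any color-separating set directly into a distinguishing filtration.

## 2 Preliminaries

We follow the conventions of [6]. A graph $G=(V,E,c,X)$ is finite and has a coloring $c:V\to X$. Graphs under comparison share a finite palette $X$, which we can arrange by taking a union. We write $\{\!\!\{\cdot\}\!\!\}$ for multisets, and $\beta^0$ and $\beta^1$ for the numbers of components and independent cycles.

For $B\subseteq X$, let $G[B]$ be the subgraph induced by the vertices with colors in $B$. Its *component-wise colors* form a multiset of nonempty subsets of $B$:

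$$\mathcal C_G(B)=\{\!\!\{\,\{c(v): v\in C\} \;:\; C\text{ is a component of }G[B]\,\}\!\!\}.$$

**Color-based filtrations.** A *filter* is an injective map $f:X\to\mathbb R$, and we put $X_t=\{x\in X: f(x)\le t\}$. The *vertex-color filtration* is $G_t=G[X_t]$.

If the edges are colored instead, let $G\langle B\rangle$ consist of all vertices and the edges with colors in $B$. The *edge-color filtration* is $G_t=G\langle X_t\rangle$ for $t\ge0$. Edge filters are taken positive, so that the vertices enter at time $0$, before any edge.

**Persistence diagrams.** Insert vertices and edges one at a time in order of entry, each edge after its endpoints. A vertex is *born* when it enters, and every component carries one *living* vertex. When an edge joins two components, the younger of their two living vertices *dies*, with ties broken arbitrarily. This is the *elder rule* [2].

The diagram $\mathcal D^0_G$ is the multiset of pairs $(b,d)$ of birth and death times, one for each vertex, with $d=\infty$ if the vertex never dies. As in [6, Algorithm 1], pairs with $b=d$ are kept. An edge that closes a cycle at time $t$ contributes $(t,\infty)$ to $\mathcal D^1_G$.

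## 3 What 0-dim persistence sees under color-based filtrations

We treat vertex colors in Section 3.1 and edge colors in Section 3.2, and compare with the original argument in Section 3.3. All proofs are in Appendix A. The entire proof of the main theorem is in A.1 and A.2.

### 3.1 Vertex-color filtrations

#### 3.1.1 Living pairs as component minima

For a fixed filter $f$, collect the birth times of the pairs alive at time $t$:

$$\mathcal A_G(t)=\{\!\!\{\,b : (b,d)\in\mathcal D^0_G,\ b\le t<d\,\}\!\!\}.$$

This multiset is read off the diagram. Lemma 1 shows that it can also be read off the component-wise colors.

**Lemma 1 (Living pairs as component minima).** *For every vertex-color filtration and every $t\in\mathbb R$,*

$$\mathcal A_G(t)=\{\!\!\{\,\min f(T) : T\in\mathcal C_G(X_t)\,\}\!\!\}.$$

#### 3.1.2 The characterization

**Definition 1 (Color-separating sets [6]).** A set $Q\subseteq X$, possibly empty, is *color-separating* for $G$ and $G'$ if $\mathcal C_G(X\setminus Q)\ne\mathcal C_{G'}(X\setminus Q)$.

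**Theorem 1 (Vertex-color characterization [6]).** *Let $G$ and $G'$ have the same multiset of vertex colors. Some vertex-color filtration gives $\mathcal D^0_G\ne\mathcal D^0_{G'}$ if and only if $G$ and $G'$ have a color-separating set.*

The filtration is explicit. Given a color-separating set $Q$, put $B=X\setminus Q$, and let $S$ be a smallest set with different multiplicities in $\mathcal C_G(B)$ and $\mathcal C_{G'}(B)$. We may use any filter that lists the colors in the block order

$$B\setminus S,\quad\text{then } S,\quad\text{then } Q. \tag{1}$$

For example, consider the paths colored

$$G:\ x - y - x - z - y,\qquad G':\ y - x - y - z - x. \tag{2}$$

Deleting $Q=\{z\}$ leaves the color sets $\{x,y\},\{y\}$ in $G$ and $\{x,y\},\{x\}$ in $G'$. Taking $S=\{y\}$, we may set $f(x)=1$, $f(y)=2$ and $f(z)=3$. Then $\mathcal A_G(2)=\{\!\!\{1,2\}\!\!\}$, whereas $\mathcal A_{G'}(2)=\{\!\!\{1,1\}\!\!\}$.

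The same pair of paths shows that the number of blocks in (1) cannot be reduced.

**Proposition 1 (Three filter values).** *Allow filters that are not injective. Any two graphs with a color-separating set are distinguished by a filter with at most three values. The graphs in (2) are not distinguished by any filter with at most two values.*

### 3.2 Edge-color filtrations

With edge colors, every birth time is $0$, so only the number of living pairs matters.

**Definition 2 (Color-disconnecting sets [6]).** A set $Q\subseteq X$ is *color-disconnecting* for edge-colored graphs $G$ and $G'$ if $\beta^0(G\langle X\setminus Q\rangle)\ne\beta^0(G'\langle X\setminus Q\rangle)$.

**Theorem 2 (Edge-color characterization [6]).** *Some edge-color filtration gives $\mathcal D^0_G\ne\mathcal D^0_{G'}$ if and only if $G$ and $G'$ have a color-disconnecting set.*

### 3.3 This proof versus the original

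The proof of Theorem 1 in [6] sorts pairs into real holes ($d=\infty$), almost holes ($b<d<\infty$) and trivial holes ($b=d$). Real holes are handled in its Lemma 2, by induction on the number of colors, with four cases at the base and two in the step. Almost holes are handled in its Lemma 4, by nested cases on births and deaths. A further case analysis assembles the theorem.

Here the choice of $S$ replaces the induction, and one count covers all three kinds of pairs. Likewise, a single identity replaces the six cases in the original proof of Theorem 2.

Our count also covers a situation omitted in the proof of [6, Lemma 4]. That proof assumes that distinct multisets of almost holes differ in their birth times or in their death times. However, the paths with filter values $1,4,2,5,3$ and $1,4,3,5,2$ have almost holes $\{\!\!\{(2,4),(3,5)\}\!\!\}$ and $\{\!\!\{(3,4),(2,5)\}\!\!\}$, which differ only in the pairing. The statement of that lemma is unaffected.

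Several ingredients are not ours. Lemma 1 is a standard form of the elder rule, and [6] uses it at the last step of the filtration. Placing $Q$ last also comes from [6]. Recovering a diagram from counts of surviving components goes back to size functions [5] and persistent Betti numbers [3]. Passing to a smallest set of disagreement is the familiar triangularity argument behind Möbius inversion [9]. What we add is the order (1), and the observation that Lemma 1, applied at every time, carries both directions.

## 4 Consequences for RePHINE

For completeness, we also recover the guarantees for the RePHINE descriptor of [6]. Color each edge by the unordered pair of its endpoint colors, and fix a vertex filter $f_v$ and an edge filter $f_e$. For a vertex $w$, let $\alpha(w)=f_v(c(w))$. Let $\gamma(w)$ be the least $f_e$-value of an edge at $w$, or $0$ if $w$ is isolated.

Run the edge-color filtration. At each merge, kill the living vertex with the larger $\alpha$, or the one with the smaller $\gamma$ if the $\alpha$-values agree. The *RePHINE diagram* has a tuple $(0,d,\alpha(w),\gamma(w))$ for each vertex $w$ with death time $d$. It also has a tuple $(1,d,0,0)$ for each edge that closes a cycle at time $d$.

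**Theorem 3 (Invariance and power of RePHINE [6]).** *RePHINE diagrams are isomorphism invariant. If a vertex- or edge-color filtration distinguishes two graphs through $\mathcal D^0$ or $\mathcal D^1$, then their RePHINE diagrams differ for some $(f_v,f_e)$. The converse fails.*

Invariance follows from the counting used for Theorem 1. For the other two claims we follow the reduction and the example in [6], adjusted so that $f_e$ stays injective.

## 5 Conclusion and Limitations

The color-separating characterization rests on two facts: a diagram records the least color of every component at every time, and a suitable order isolates a smallest color set on which two graphs disagree. Our construction starts from a given color-separating set, and we do not address the cost of finding one. The argument is specific to connected components and gives no characterization for higher-dimensional homology.

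## References

[1] R. Ballester and B. Rieck. On the expressivity of persistent homology in graph learning. *Learning on Graphs*, 2024. arXiv:2302.09826.

[2] H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction*. American Mathematical Society, 2010.

[3] H. Edelsbrunner, D. Letscher, and A. Zomorodian. Topological persistence and simplification. *Discrete & Computational Geometry*, 28:511–533, 2002.

[4] J. L. Franco, A. Q. Moura, M. Ponti, and A. Souza. Message-passing graph persistence. arXiv:2611.06801, 2026.

[5] P. Frosini and C. Landi. Size functions and formal series. *Applicable Algebra in Engineering, Communication and Computing*, 12:327–349, 2001.

[6] J. Immonen, A. H. Souza, and V. Garg. Going beyond persistent homology using persistent homology. *NeurIPS*, 2023. arXiv:2311.06152.

[7] M. Ji, A. H. Souza, and V. Garg. Graph persistence goes spectral. *NeurIPS*, 2025. arXiv:2506.06571.

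[8] M. Ji, A. H. Souza, and V. Garg. On topological descriptors for graph products. *NeurIPS*, 2025. arXiv:2511.08846.

[9] G.-C. Rota. On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:340–368, 1964.

## Appendix A: Proofs

### A.1 Proof of Lemma 1: Living pairs as component minima

The living vertex of a component is an oldest vertex of that component. This holds for a single vertex, and each merge preserves it by keeping the older of the two living vertices. The pairs with $b\le t<d$ belong to the living vertices of $G[X_t]$, one per component. In a component with color set $T$, an oldest vertex was born at $\min f(T)$. ∎

### A.2 Proof of Theorem 1: Vertex-color characterization

[$\Rightarrow$] Suppose there is no color-separating set, so that $\mathcal C_G(B)=\mathcal C_{G'}(B)$ for all $B\subseteq X$. Fix any filter $f$ and any time $b$. The two diagrams have equally many pairs born at $b$, because the multisets of colors agree. For every $t\ge b$, Lemma 1 gives $\mathcal A_G(t)=\mathcal A_{G'}(t)$, so equally many of these pairs are alive at $t$, and hence equally many have died by $t$. The pairs born at $b$ therefore have the same multiset of death times in both diagrams. As $b$ was arbitrary, $\mathcal D^0_G=\mathcal D^0_{G'}$.

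[$\Leftarrow$] Let $Q$ be color-separating and put $B=X\setminus Q$. Cancel the common members of $\mathcal C_G(B)$ and $\mathcal C_{G'}(B)$, with multiplicity, and let $S$ be a smallest set left over on either side. Then $S$ is left over on one side only. Choose a filter $f$ that lists $B\setminus S$ first, then $S$, then $Q$. For $t=\max f(S)$ we have $X_t=B$. By minimality, a leftover set $T\ne S$ is not contained in $S$. It therefore meets $B\setminus S$, which gives $\min f(T)<\min f(S)$. So among the minima of the leftover sets, the value $\min f(S)$ occurs on exactly one side, while the cancelled sets contribute equally to both sides. By Lemma 1, $\mathcal A_G(t)\ne\mathcal A_{G'}(t)$, and hence $\mathcal D^0_G\ne\mathcal D^0_{G'}$. ∎

### A.3 Proof of Proposition 1: Three filter values

Neither A.1 nor A.2 uses injectivity, so we may give the three blocks in (1) the values $1,2,3$.

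Now take the graphs in (2), with $X=\{x,y,z\}$. In both graphs, the color sets $\{x\},\{y\},\{z\},\{x,y\},\{x,z\},\{y,z\},X$ induce $2,2,1,2,2,2,1$ components, respectively. If $f$ has at most two values, then for each $t$ either $f$ is constant on $X_t$ or $X_t=X$. In both cases, every component at time $t$ has minimum $\min f(X)$. Lemma 1 gives $\mathcal A_G(t)=\mathcal A_{G'}(t)$ for all $t$. Since the multisets of colors agree, the count in the first paragraph of A.2 gives $\mathcal D^0_G=\mathcal D^0_{G'}$. ∎

### A.4 Proof of Theorem 2: Edge-color characterization

Every pair has the form $(0,d)$ with $d>0$, and every component has one living vertex. Thus

$$\#\{\!\!\{(0,d)\in\mathcal D^0_G : d>t\}\!\!\}=\beta^0(G\langle X_t\rangle)\qquad\text{for all }t\ge0.$$

The counts on the left determine the diagram and are determined by it. So a filter distinguishes $G$ and $G'$ exactly when $X\setminus X_t$ is color-disconnecting for some $t\ge 0$. Finally, every $B\subseteq X$ equals $X_t$ for some filter and some $t\ge0$: list $B$ first, and take $t=0$ if $B$ is empty. ∎

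### A.5 Proof of Theorem 3: Invariance and power of RePHINE

**Invariance.** Label each vertex by $(\alpha,-\gamma)$, ordered lexicographically. As in A.1, the living vertex of each component has the least label in that component. So for $t\ge0$, the number of vertex tuples with a given label and $d>t$ is the number of components of $G_t$ with that least label. The number of cycle tuples with $d\le t$ is $\beta^1(G_t)$. These counts are isomorphism invariant, and they determine the diagram.

**Comparison with PH.** For an edge filter $f$, take $f_e=f$. The first two entries of the tuples then encode $\mathcal D^0$ and $\mathcal D^1$.

For a vertex filter $f$, take $f_v=f$. Let $f_e$ be an edge filter that lists the color pairs $xy$ in nondecreasing order of $\max(f(x),f(y))$. Define $\varphi(f_e(xy))=\max(f(x),f(y))$ and $\varphi(\infty)=\infty$. RePHINE now inserts the edges in an order allowed by the vertex-color filtration of $f$, and its merges obey the elder rule for $f$. Therefore the maps

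$$(0,d,\alpha,\gamma)\mapsto(\alpha,\varphi(d)),\qquad (1,d,0,0)\mapsto(\varphi(d),\infty)$$

recover $\mathcal D^0$ and $\mathcal D^1$. They do not depend on the graph, so equal RePHINE diagrams force equal persistence diagrams.

**Strictness.** Compare the star with center colored $x$ and leaves colored $x,y,y$ with the path $y-x-x-y$. The multisets of colors agree. In both graphs, $\{x\}$ induces one component, $\{y\}$ induces two, and $\{x,y\}$ induces one, so there is no color-separating set. Both are trees with one $xx$-edge and two $xy$-edges, so there is no color-disconnecting set, and $\mathcal D^1$ is empty. By Theorems 1 and 2, no color-based filtration distinguishes them.

However, if $f_e(xy)=1$ and $f_e(xx)=2$, then the $x$-leaf of the star has $\gamma=2$, while every vertex of the path has $\gamma=1$. The RePHINE diagrams therefore differ. ∎
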